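# Diagonal Smoothness Suffices for Hessian-Based Generalization Bounds

Claude

*Autonomous unpublished manuscript*

**Abstract.** Hessian-based PAC-Bayes bounds usually assume that the Hessian is Lipschitz in operator norm. The pacGen metric, which comes from such a bound, only measures how each diagonal entry of the Hessian changes with its own parameter. With $m$ parameters, these per-parameter constants can be $m^{3/2}$ times smaller than the operator-norm constant, and they can be finite when it is infinite. We prove that they nevertheless control the second-order expansion of the perturbed loss, with no extra dependence on the dimension. We then bound the risk of a stochastically rounded model by three rescaling-invariant sums, which measure the Hessian, its smoothness, and the size of the neighborhood. The number of parameters enters only through a logarithm. The three terms decay as $n^{-1/3}$, $n^{-3/8}$ and $n^{-2/5}$, and each is optimal.

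**Keywords:** generalization, PAC-Bayes, Hessian, perturbation, stochastic rounding.

## 1. Introduction

Solutions that tolerate weight noise tend to generalize well (Keskar et al., 2017). PAC-Bayes theory turns this observation into a bound on the risk of a perturbed model (Dziugaite and Roy, 2017; Neyshabur et al., 2017). Wang et al. (2018) bring the Hessian into the bound. For a perturbation $u$ with independent centered coordinates, they write the training loss as

$$\mathbb E_u[\hat L(w+u)]=\hat L(w)+\frac12\sum_i\nabla_i^2\hat L(w)\,\mathbb E[u_i^2]+\mathcal R,\tag{1}$$

where $\nabla_i^2$ denotes the $i$-th diagonal entry of the Hessian. They control the remainder with the Taylor inequality of Nesterov and Polyak (2006),

$$|\mathcal R|\le\frac\rho6\,\mathbb E\|u\|^3,\tag{2}$$

in which $\rho$ is the Lipschitz constant of the Hessian in operator norm. Lipschitz continuity of the whole Hessian is also assumed in the analysis of Gaussian smoothing (Nesterov and Spokoiny, 2017) and in later generalization bounds (Zhang et al., 2024; Partohaghighi, 2026).

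The constant $\rho$ involves all third derivatives, and the experiments of Wang et al. (2018) do not use it. Their pacGen metric uses difference quotients of $\nabla_i^2\hat L$ in the $i$-th parameter, and their algorithm keeps a separate constant for each parameter. They label these steps as heuristic. There is reason for caution, since pure derivatives do not bound mixed derivatives of the same order (de Leeuw and Mirkil, 1964).

Tsuzuku et al. (2020) raise a second objection to parameter-wise analysis: tuning one noise level per parameter costs as much as counting the parameters. They therefore tie the levels along rows and columns of the weight matrices. Their analysis still pays for every neuron, and it leaves $\mathcal R$ uncontrolled. The two objections lead to one question:

*Can generalization be certified from smoothness that is measured one parameter at a time?*

We show that it can. Our main result, Theorem 3, bounds $\mathcal R$ through the pure third derivatives. When these are bounded globally, (2) holds with $\rho$ replaced by five times their largest value, in every dimension. Theorem 7 then gives a risk bound in which all per-parameter constants may depend on the data, without counting parameters or neurons. Theorem 8 gives a matching lower bound. To our knowledge, neither the dimension-free expansion nor these rates were known.

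## 2. One Coordinate vs. All Directions: A Toy Example

Consider the loss $\frac16|w_1+\dots+w_m|^3$ near $w=0$. A loss depends on such a sum when, for example, $m$ hidden units compute the same feature. Each diagonal Hessian entry is $1$-Lipschitz in its own parameter, whereas $\rho=m^{3/2}$.

Let each $u_i$ be uniform on $\{-\sigma,\sigma\}$. The right side of (2) is $m^3\sigma^3/6$, and the heuristic choice $\rho=1$ would make it $m^{3/2}\sigma^3/6$. The actual remainder depends on the joint law of the signs.

| Signs | $6\mathcal R/\sigma^3$ |
|---|---|
| All equal | $m^3$ |
| A random row of a Sylvester–Hadamard matrix, times a random sign | $m^2$ |
| Independent | between $m^{3/2}$ and $\sqrt3\,m^{3/2}$ |

In the second case the signs sum to $\pm m$ with probability $1/m$, and to zero otherwise. They are pairwise independent, which is all that the proof of (2) uses. A justification of the heuristic must therefore use more independence than that proof does.

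The two constants can be even further apart. The function $w_1^2w_2\log(w_1^2+w_2^2)$ has bounded pure third derivatives. Its first diagonal Hessian entry at $(0,t)$ is $2t\log t^2$, so $\rho=\infty$.

Section 3 recalls the PAC-Bayes theorem, and Section 4 gives the expansion. Section 5 applies it to two kinds of perturbation. Sections 6 and 7 treat optimality and re-parameterization. The longer proofs are in the appendix.

## 3. PAC-Bayes Preliminaries

Let $l(w,z)\in[0,1]$ be a measurable loss with $w\in\mathbb R^m$, and let $z_1,\dots,z_n$ be i.i.d. samples with $n\ge8$. Write $L(w)=\mathbb E_z\,l(w,z)$ and $\hat L(w)=\frac1n\sum_t l(w,z_t)$. Let $\mathrm{kl}$ be the divergence between Bernoulli laws.

**Theorem 1 (Maurer, 2004).** *Let the prior $\pi$ be independent of the data. With probability at least $1-\delta$, for all $w$ and all random perturbations $u$,*

$$\mathrm{kl}\big(\mathbb E_u\hat L(w+u)\,\big\|\,\mathbb E_uL(w+u)\big)\le\mathcal K:=\frac{KL(w+u\|\pi)+\log(2\sqrt n/\delta)}{n}.$$

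For $q\ge p$, the divergence $\mathrm{kl}(p\|q)$ is at least $2(q-p)^2$ and at least $(q-p)^2/(2q)$. Hence

$$\mathbb E_uL(w+u)\le\mathbb E_u\hat L(w+u)+\sqrt{\mathcal K/2},\qquad \mathbb E_uL(w+u)\le2\,\mathbb E_u\hat L(w+u)+2\mathcal K.\tag{3}$$

## 4. Diagonal Smoothness Assumptions

### 4.1 Smoothness of the Diagonal Entries

Let $Neigh_\kappa(w)=\{v:|v_i-w_i|\le\kappa_i\ \forall i\}$. Wang et al. (2018) take $\kappa_i=\gamma|w_i|+\epsilon$. We allow any positive widths. We also allow $\kappa_i=0$ when $w_i=0$. Such a coordinate is never perturbed and is omitted from all sums.

**Definition 2 (Diagonal Hessian Lipschitz).** A function is *$(\rho_i)$-diagonally Hessian Lipschitz* in $Neigh_\kappa(w)$ if, for every $i$, its restriction to every segment of $Neigh_\kappa(w)$ parallel to the $i$-th axis has a $\rho_i$-Lipschitz second derivative.

A $\rho$-Hessian Lipschitz function satisfies the definition with $\rho_i\le\rho$. The definition requires neither convexity nor any bound on mixed derivatives. We write

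$$\lambda_i=\max\big(\rho_i^{1/3},\,1/\kappa_i\big).$$

### 4.2 Connecting the Perturbed Loss and the Hessian

**Theorem 3.** *Suppose $\hat L$ takes values in $[0,1]$ and is $(\rho_i)$-diagonally Hessian Lipschitz in $Neigh_\kappa(w)$. Let the $u_i$ be independent and centered, with $|u_i|\le\kappa_i$ and variances $s_i$. Put*

$$V=\sum_i\rho_i^{2/3}s_i,\qquad W=\sum_{i<j}\lambda_i^2\lambda_j^2s_is_j.$$

*Then the remainder in (1) satisfies*

$$|\mathcal R|\le\frac16\sum_i\rho_i\,\mathbb E|u_i|^3+\frac23V^{3/2}+3W.\tag{4}$$

*If the assumptions on $\hat L$ hold on all of $\mathbb R^m$, the term $3W$ can be deleted, and the $u_i$ may be unbounded with finite third moments.*

The term $W$ is of fourth order in the noise. By $\|u\|_3\le\|u\|$ and Jensen's inequality, the other two terms sum to at most

$$\frac{5\max_i\rho_i}{6}\,\mathbb E\|u\|^3.$$

This is the form of (2), with the diagonal constant in place of $\rho$.

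The proof, in Appendix A, combines two classical tools. One is Lindeberg's replacement method (see Chatterjee, 2006). The other is the estimation of mixed differences from pure ones by passing through all scales (see Nikol'skii, 1975). Applying the second tool to every pair of coordinates at the scale of the noise gives only $m^2\sigma^3$. We first replace $u$ by a much sparser perturbation that has larger steps and the same variances. Few pairs of coordinates then move together, and the order drops to $m^{3/2}\sigma^3$.

### 4.3 Tightness of the Expansion

For $u_i\sim U(-\sigma_i,\sigma_i)$ we have $s_i=\sigma_i^2/3$ and $\mathbb E|u_i|^3\le2s_i^{3/2}$, so (4) gives

$$|\mathcal R|\le V^{3/2}+3W.\tag{5}$$

This is the correct order for every profile of constants.

**Proposition 4.** *(a) There is an absolute constant $c>0$ with the following property. For all $\rho_i\ge0$, $\kappa_i>0$ and $\sigma_i$ with $\sum_i\lambda_i^2\sigma_i^2\le1$, some function satisfying the assumptions of Theorem 3 has $\mathcal R\ge c(V^{3/2}+W)$ under $u_i\sim U(-\sigma_i,\sigma_i)$.*

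*(b) The coefficient $2/3$ in (4) cannot be replaced by a number below $1/3$.*

The proof is in Appendix B.

## 5. Two Bounded Perturbations

From now on, let $H_i=\max(\nabla_i^2\hat L(w),0)$.

### 5.1 Uniform Noise

We begin with the perturbation of Wang et al. (2018). Fix bounds $\tau_i$ in advance, and let $\pi$ be uniform on $\prod_i[-\tau_i,\tau_i]$. For $\eta\ge m$, take independent $u_i\sim U(-\sigma_i,\sigma_i)$ with

$$\sigma_i=\Big(\eta\big[H_i+(m/\eta)^{1/3}\lambda_i^2\big]\Big)^{-1/2}.\tag{6}$$

Then $\sum_i\lambda_i^2\sigma_i^2\le(m/\eta)^{2/3}\le1$, and in particular $\sigma_i\le\kappa_i$. The Hessian term in (1) is at most $m/(6\eta)$. With $T=\sum_i\lambda_i^2s_i\le\frac13(m/\eta)^{2/3}$, inequality (5) gives $\mathcal R\le T^{3/2}+\frac32T^2\le m/(2\eta)$. If $|w_i|+\kappa_i\le\tau_i$, the divergence equals $\sum_i\log(\tau_i/\sigma_i)$. Inequality (3) now proves the following lemma.

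**Lemma 5.** *With probability at least $1-\delta$, the following holds for all $\eta\ge m$, $w$, $\rho_i$ and $\kappa_i>0$ with $|w_i|+\kappa_i\le\tau_i$. If $\hat L$ is $(\rho_i)$-diagonally Hessian Lipschitz in $Neigh_\kappa(w)$, then the perturbation (6) satisfies*

$$\mathbb E_u[L(w+u)]\le\hat L(w)+\frac m\eta+\sqrt{\frac{\sum_i\log(\tau_i/\sigma_i)+\log(2\sqrt n/\delta)}{2n}}.$$

A score of the pacGen type is thus valid with per-parameter constants and without local convexity. However, it still charges for every parameter.

### 5.2 Stochastic Rounding

To remove that charge, we use a perturbation that sends most weights exactly to zero. The noise level of such a weight never has to be described. This is the sparsification idea of Maurey (Pisier, 1981), combined with a description-length prior as in Zhou et al. (2019). Define

$$\Psi_H=\sum_i|w_i|\sqrt{H_i},\qquad\Psi_\rho=\sum_i|w_i|\rho_i^{1/3},\qquad\Psi_\kappa=\sum_i\frac{|w_i|}{\kappa_i}.$$

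Fix $b\ge1$. We say that $w$ has *range $b$* if its nonzero entries satisfy $2^{-b}\le|w_i|\le2^b$. Single-precision weights have range $150$. Put $\Lambda=\log(mnb)$.

Given a budget $k\ge1$, set, for each $w_i\ne0$,

$$t_i=\max\left\{\frac{k\sqrt{H_i}}{\Psi_H},\ \frac{k\rho_i^{1/3}}{\Psi_\rho},\ \frac{k}{\kappa_i\Psi_\kappa},\ \frac1{m|w_i|}\right\},\tag{7}$$

with $0/0=0$. Let $\Delta_i$ be the largest integer power of two that does not exceed $1/t_i$. Independently for each $i$, round $w_i$ to one of the two adjacent multiples of $\Delta_i$, with probabilities that preserve the mean. Zero weights stay zero. Call the result $w+u$.

**Lemma 6.** *There is a prior $\pi$, depending only on $m,n,b$, with the following property. Suppose $w$ has range $b$, $\hat L$ is $(\rho_i)$-diagonally Hessian Lipschitz in $Neigh_\kappa(w)$, and $\max(1,\Psi_\kappa)\le k\le n$. Then $|u_i|\le\kappa_i$ for all $i$, $KL(w+u\|\pi)\le16k\Lambda+\log2$, and*

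$$\mathbb E_u[\hat L(w+u)]\le\hat L(w)+\frac{\Psi_H^2}{2k}+\frac{\Psi_\rho^3}{k^{3/2}}+\frac{3(\Psi_\rho^4+\Psi_\kappa^4)}{k^2}.$$

Optimizing the budget gives the risk bound. Both proofs are in Appendix C.

**Theorem 7.** *With probability at least $1-\delta$, the following holds simultaneously for all $w$ of range $b$ and all $(\rho_i),(\kappa_i)$ such that $\hat L$ is $(\rho_i)$-diagonally Hessian Lipschitz in $Neigh_\kappa(w)$. Put*

$$\xi=\max\left\{\Big(\frac{\Psi_H^2\Lambda}n\Big)^{1/3},\ \Big(\frac{\Psi_\rho^2\Lambda}n\Big)^{3/8},\ \Big(\frac{\Psi_\kappa^2\Lambda}n\Big)^{2/5},\ \Big(\frac\Lambda n\Big)^{1/2}\right\}.\tag{8}$$

*Then rounding with budget $k=\xi^2n/\Lambda$ gives*

$$\mathbb E_u[L(w+u)]\le\hat L(w)+11\,\xi+\sqrt{\frac{\log(1/\delta)}{2n}}.\tag{9}$$

*Let $\zeta$ be defined as in (8), with the four exponents replaced by $\frac12,\frac35,\frac23,1$. Then rounding with budget $k=\zeta n/\Lambda$ gives*

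$$\mathbb E_u[L(w+u)]\le2\hat L(w)+52\,\zeta+\frac{2\log(1/\delta)}n.\tag{10}$$

Smoothness is assumed only for the training loss, and only in a neighborhood that may be chosen after training.

The three sums need not grow with the width of a network. Consider a two-layer sigmoid network whose inputs and output weights lie in $[-1,1]$. Suppose the first three derivatives of the loss in the network output are bounded by one. With $\kappa_i=1$, the chain rule gives $\rho_i\le22$ and $H_i\le6$. All three sums are then $O(\|w\|_1)$ at any width.

**Comparison with earlier bounds.** The terms of $\Psi_H$ are, up to a constant, the square roots of the pruning saliencies of LeCun et al. (1989). The normalized sharpness of Tsuzuku et al. (2020) minimizes $\sum_i(H_i\sigma_i^2+w_i^2/\sigma_i^2)$ over noise levels tied along rows and columns. Without the tying, the infimum is $2\Psi_H$. Theorem 7 therefore uses a quantity that is never larger, drops their per-neuron cost, and accounts for the remainder. The price is the factor $\Lambda$.

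Zhang et al. (2024), following Ju et al. (2022), prove a multiplicative bound with leading term $\sqrt{\alpha r^2/n}$. Here $r$ bounds $\|w\|$, and $\alpha$ bounds the Hessian trace over all hypotheses and all data points. The corresponding term in (10) is $\sqrt{\Psi_H^2\Lambda/n}$, and $\Psi_H^2\le\|w\|^2\sum_iH_i$ involves only the training Hessian at the solution. On the other hand, their bound and those of Lemire Paquin et al. (2026) apply to the unperturbed model, under smoothness assumptions on individual samples. Under our assumptions a perturbation is unavoidable, as the next section shows.

## 6. On the Optimality of the Bound

The exponents in (8) come from a particular perturbation and prior. No other choice improves them.

**Theorem 8.** *There are absolute constants $c>0$ and $n_0$ with the following property. Let $n\ge n_0$, $m\ge4n^2$ and $\Lambda=\log(mn)\le n$. Let $\psi_\rho\ge0$, $\psi_\kappa\ge1$ and $0\le\psi_H\le\max(\psi_\rho,\psi_\kappa)$, and let $\xi$ be the value of (8) at these three numbers. Then there is a learning problem with loss in $[0,1]$ in which, with probability at least $0.99$, some $w\in\{0,1\}^m$ satisfies both of the following.*

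1. *The point $w$ minimizes $\hat L$ over a neighborhood with $\kappa_i=\gamma|w_i|$. In that neighborhood $\hat L$ is diagonally Hessian Lipschitz, with $\Psi_H\le\psi_H$, $\Psi_\rho\le\psi_\rho$ and $\Psi_\kappa\le\psi_\kappa$.*
2. *Every random perturbation $u$ has $\mathbb E_u[L(w+u)]\ge\hat L(w)+c\min(1,\xi)$.*

The proof is in Appendix D. The restriction on $\psi_H$ costs only a constant factor, because $\Psi_H\le2(\Psi_\rho+\Psi_\kappa)$ always holds (Appendix A). In this over-parameterized regime, (9) is therefore the best bound in terms of the three sums, including the powers of $\log m$.

The construction is a worst-case loss rather than a neural network. It uses the freedom to choose the neighborhood from the data and to give zero weights zero width. Stronger assumptions may allow better rates.

Rounding to zero is also essential in Theorem 7. Let $k=n+3$ and $m\ge2k$. Let a sample consist of independent fair bits $z_S$, one for each set $S$ of $k$ coordinates. Put $l(v,z)=z_S$ if $v$ has support $S$, and $l(v,z)=0$ if its support has any other size. There are at least $8\cdot2^n$ such sets. With probability at least $1-e^{-8}$, one of them has bit zero in all $n$ samples, and then $\hat L$ vanishes on $\mathbb R^S$. At $w=\mathbf 1_S$ we get $\Psi_H=\Psi_\rho=0$, while $\Psi_\kappa=k/\gamma$ is arbitrarily small. Yet $L(w)=1/2$, and uniform or truncated Gaussian noise in the neighborhood leaves the risk at $1/2$.

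## 7. On Re-parameterization

Consider a change of variables $w_i\mapsto\alpha_iw_i$ with $\alpha_i>0$. This includes the rescalings of Dinh et al. (2017). It maps

$$\kappa_i\mapsto\alpha_i\kappa_i,\qquad H_i\mapsto\alpha_i^{-2}H_i,\qquad\rho_i\mapsto\alpha_i^{-3}\rho_i.$$

Hence $\Psi_H$, $\Psi_\rho$ and $\Psi_\kappa$ are exactly invariant. So is the right side of (4), when $u$ is rescaled together with $w$. In Theorem 7 only the range changes, by at most $\max_i|\log_2\alpha_i|$, so the scaling enters through an iterated logarithm. No optimization over rescalings, such as that of Rouchouse et al. (2025), is needed.

A shared constant $\rho$ behaves differently. Suppose one coordinate with a nonzero pure third derivative is scaled by $\alpha\to0$. Then $\rho$ grows at least like $\alpha^{-3}$, which lowers the noise level of every other coordinate in the bound of Wang et al. (2018). Their divergence term grows at least like $\frac32(m-1)\log(1/\alpha)$.

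## 8. Conclusion

Under independent perturbations, the pure third derivatives control the second-order expansion of the perturbed loss with absolute constants. Together with stochastic rounding, this gives a parameter-wise risk bound that avoids parameter counting and is optimal in its three rescaling-invariant quantities.

The results have limits. Each $\rho_i$ is a supremum over the neighborhood, so a single difference quotient only bounds it from below. We do not justify replacing the Hessian by squared gradients, and we make no claim about numerical values on trained networks. For ReLU networks our assumption, like the operator-norm one, generally requires the neighborhood to avoid the kinks.

## Appendix A. Proof of Theorem 3

Put $f(x)=\hat L(w+x)$ and $a_i=\rho_i^{2/3}$. For $0<h\le\kappa_i$, define

$$D_i^hg=\frac{g|_{x_i=h}+g|_{x_i=-h}-2g|_{x_i=0}}{2h^2},$$

which is a function of the remaining variables. These operators commute for different $i$, annihilate constants, and satisfy

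$$\|D_i^hg\|_\infty\le2\|g\|_\infty/h^2.\tag{11}$$

Set $D_i^0f=\frac12\nabla_i^2f|_{x_i=0}$. Taylor's formula gives $D_i^hf=\frac12\int_{-1}^1(1-|t|)\,\nabla_i^2f|_{x_i=th}\,dt$. Therefore

$$\|D_i^hf-D_i^{h'}f\|_\infty\le\frac{\rho_i}6|h-h'|\qquad(0\le h,h'\le\kappa_i).\tag{12}$$

For $r>0$, let $h_i(r)=\min(\kappa_i,r\rho_i^{-1/3})$, with $h_i(r)=\kappa_i$ if $\rho_i=0$. This function is nondecreasing, and $\rho_ih_i$ is $a_i$-Lipschitz in $r$. Moreover,

$$\rho_ih_i(r)\le a_ir,\qquad h_i(r)^{-2}\le a_i/r^2+\lambda_i^2,\qquad h_i(1)=1/\lambda_i.$$

**Step 1: mixed differences.** Fix $i\ne j$ and the values of the other variables. Let $M(r)=D_i^{h_i(r)}D_j^{h_j(r)}f$. Change one step size at a time, using (12) in that variable and (11) in the other. This shows that $M$ is locally Lipschitz and that, almost everywhere,

$$|M'(r)|\le\frac{a_i}{3h_j(r)^2}+\frac{a_j}{3h_i(r)^2}\le\frac{2a_ia_j}{3r^2}+\frac23\lambda_i^2\lambda_j^2.\tag{13}$$

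The last step uses $a_i\le\lambda_i^2$. For $r\ge1$, applying (11) twice to $f-\frac12$ gives $|M(r)|\le2\lambda_i^2\lambda_j^2$. For $r<1$, integrate (13) over $[r,1]$. In both cases,

$$\big\|D_i^{h_i(r)}D_j^{h_j(r)}f\big\|_\infty\le\frac{2a_ia_j}{3r}+3\lambda_i^2\lambda_j^2.\tag{14}$$

**Step 2: replacement by sparse noise.** Fix $r>0$ with $r^2\ge V$, and write $h_i=h_i(r)$. Since $s_i\le\kappa_i^2$ and $a_is_i\le r^2$, we have $s_i\le h_i^2$.

For $t\in[0,1]$, let $v^t$ be independent of $u$ and have independent coordinates. The coordinate $v_i^t$ takes each of the values $\pm h_i$ with probability $ts_i/(2h_i^2)$, and is zero otherwise. Then $v_i^1$ has the same mean and variance as $u_i$, and $\mathbb E|v_i^1|^3=s_ih_i$.

Replace $u_i$ by $v_i^1$, one coordinate at a time. All intermediate points lie in the box. At the $i$-th replacement, condition on the other coordinates and expand to second order in $x_i$ around zero. The quadratic polynomial has the same expectation under both laws, and the Taylor error is at most $\rho_i|x_i|^3/6$. Summing over $i$ gives

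$$|\mathbb Ef(u)-\mathbb Ef(v^1)|\le\frac16\sum_i\rho_i\mathbb E|u_i|^3+\frac{rV}6.\tag{15}$$

**Step 3: expansion of the sparse noise.** Averaging over $v_i^t$ maps a function $g$ to $g|_{x_i=0}+ts_iD_i^{h_i}g$. Hence $\phi(t)=\mathbb Ef(v^t)$ is a polynomial with $\phi(0)=f(0)$ and

$$\phi'(0)=\sum_is_i\,(D_i^{h_i}f)(0),\qquad\phi''(t)=2\sum_{i<j}s_is_j\,\mathbb E\big[(D_i^{h_i}D_j^{h_j}f)(v^t)\big].$$

By (12) and (14), respectively,

$$\Big|\phi'(0)-\frac12\sum_is_i\nabla_i^2f(0)\Big|\le\frac{rV}6,\qquad|\phi(1)-\phi(0)-\phi'(0)|\le\frac{V^2}{3r}+3W.$$

Adding (15), we obtain

$$|\mathcal R|\le\frac16\sum_i\rho_i\mathbb E|u_i|^3+\frac{rV}3+\frac{V^2}{3r}+3W.$$

Take $r=\sqrt V$, or let $r\to0$ if $V=0$. This proves (4).

**The global case.** We may assume that all $\rho_i>0$, and then pass to the limit. Take $h_i(r)=r\rho_i^{-1/3}$. The first inequality in (13) becomes $|M'(r)|\le2a_ia_j/(3r^2)$, and (11) gives $M(r)\to0$ as $r\to\infty$. So (14) holds without its last term. Steps 2 and 3 apply as before and need only third moments of $u$. ∎

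We also record the bound used in Section 6. Taking $h=1/\lambda_i$ and $h'=0$ in (12), and applying (11) to $f-\frac12$, gives $\frac12H_i\le\lambda_i^2+\lambda_i^2/6$. Thus $\sqrt{H_i}\le2\lambda_i$, and $\Psi_H\le2(\Psi_\rho+\Psi_\kappa)$.

## Appendix B. Proof of Proposition 4

We first describe three families of functions, which are used again in Appendix D.

*Radial function.* Let $G(y)=c_0\|y\|^3(1+\|y\|^2)^{-3/2}$. It increases with $\|y\|$, and its value and Hessian vanish at zero. In two dimensions it is $C^2$, with third derivatives bounded on $\mathbb R^2\setminus\{0\}$. Every line in $\mathbb R^m$ lies in a plane through the origin. So for a small absolute constant $c_0\le\frac12$, the function $G$ is diagonally Hessian Lipschitz with constants $1$ in every dimension.

*Coin functions.* For $j=1,2$, let $P_j(p)$ be the probability of at least $j$ heads among independent coins with biases $p_i$. It is affine in each $p_i$, with partial derivatives in $[0,1]$. Counting the outcomes with exactly two heads gives

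$$P_2(p)\ge\Big(1-\sum_ip_i\Big)\sum_{i<j}p_ip_j.\tag{16}$$

*Profiles.* For $\theta>0$, the *quadratic profile* is $\chi(t)=\theta^2t^2/4$ on $|t|\le1/\theta$. The *cosine profile* is $\chi(t)=(1-\cos\theta t)/2$ on $\mathbb R$. Both take values in $[0,1]$ and have $\chi''(0)=\theta^2/2$. Both satisfy $\theta^2t^2/5\le\chi(t)\le\theta^2t^2/4$ for $|t|\le1/\theta$. The first has $\chi'''=0$, and the second has $|\chi'''|\le\theta^3$.

**(a)** Take $w=0$. First let $f(x)=G(y)$ with $y_i=\rho_i^{1/3}x_i$. On the support of $u$ we have $\|y\|\le1$. By Jensen's inequality,

$$\mathcal R=\mathbb Ef(u)\ge c_02^{-3/2}\,\mathbb E\|y\|^3\ge c_02^{-3/2}V^{3/2}.$$

Next let $f(x)=P_2(\chi_1(x_1),\dots,\chi_m(x_m))$, where $\chi_i$ has parameter $\theta=\lambda_i$. We take the quadratic profile if $\lambda_i=1/\kappa_i$, and the cosine profile otherwise. This $f$ satisfies the assumptions and vanishes on the coordinate axes. By independence, $\mathcal R=P_2(p)$ with $p_i=\mathbb E\chi_i(u_i)\in[\lambda_i^2s_i/5,\lambda_i^2s_i/4]$. Since $\sum_ip_i\le1/12$, inequality (16) gives $\mathcal R\ge W/30$. One of the two functions proves (a).

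**(b)** Let $f(x)=\frac13\|x\|^3-\frac16\sum_i|x_i|^3$ and $\kappa_i=m^{-1/2}$, so that $f\in[0,1]$ on the box. The function is $C^2$. For $x_i\ne0$, its third derivative in $x_i$ is $3y-y^3-\mathrm{sign}(y)$ with $y=x_i/\|x\|$, and this lies in $[-1,1]$. So we may take $\rho_i=1$.

For independent $u_i=\pm\sigma$, we have $\mathcal R=(m^{3/2}/3-m/6)\sigma^3$ and $V=m\sigma^2$. The first term of (4) is $m\sigma^3/6$, and $W=O(\sigma^4)$ for fixed $m$. Let $\sigma\to0$, and then $m\to\infty$. ∎

## Appendix C. Proofs of Lemma 6 and Theorem 7

**Proof of Lemma 6.** Each entry of the maximum in (7) is at most $k/|w_i|$. Hence $|w_i|/(2k)<\Delta_i\le m|w_i|$, and so $\Delta_i\in(2^{-b}/(2n),\,m2^b]$. The number of powers of two in this interval is at most $2b+2+\log_2(mn)\le bmn$.

Let $\mathcal A$ be the set of vectors $\pm\Delta e_i$, where $\Delta$ is such a power and $e_i$ is a standard basis vector. Then $2|\mathcal A|\le4m^2nb\le e^{2\Lambda}$. Define $\pi$ by drawing an integer $J\ge0$ with probability $2^{-J-1}$ and summing $J$ independent uniform elements of $\mathcal A$.

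An outcome $v=w+u$ is a sum of $J(v)=\sum_{w_i\ne0}|v_i|/\Delta_i$ elements of $\mathcal A$. Thus $\log(1/\pi(v))\le\log2+2\Lambda J(v)$. Rounding never reverses a sign, so $\mathbb E|v_i|=|w_i|$, and

$$\mathbb EJ(v)\le2\sum_{w_i\ne0}|w_i|t_i\le2(3k+1)\le8k.$$

The law of $v$ is discrete, so $KL(w+u\|\pi)\le\mathbb E\log(1/\pi(v))\le\log2+16k\Lambda$.

We turn to the loss. By (7),

$$\sqrt{H_i}\,\Delta_i\le\Psi_H/k,\qquad\rho_i^{1/3}\Delta_i\le\Psi_\rho/k,\qquad\Delta_i/\kappa_i\le\Psi_\kappa/k\le1.$$

In particular $|u_i|\le\Delta_i\le\kappa_i$, so Theorem 3 applies. If $\vartheta$ is the fractional part of $|w_i|/\Delta_i$, then $s_i=\Delta_i^2\vartheta(1-\vartheta)\le|w_i|\Delta_i$. Also $\mathbb E|u_i|^3\le\Delta_is_i$. Consequently

$$\sum_iH_is_i\le\frac{\Psi_H^2}k,\qquad V\le\frac{\Psi_\rho^2}k,\qquad\sum_i\rho_i\mathbb E|u_i|^3\le\frac{\Psi_\rho^3}{k^2},\qquad\sum_i\lambda_i^2s_i\le\frac{\Psi_\rho^2+\Psi_\kappa^2}k.$$

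The last bound gives $W\le\frac12(\sum_i\lambda_i^2s_i)^2\le(\Psi_\rho^4+\Psi_\kappa^4)/k^2$. Substitute these bounds into (1) and (4), and use $k\ge1$. ∎

**Proof of Theorem 7.** We work on the event of Theorem 1 for the prior of Lemma 6. This event does not depend on $w$, $\rho_i$, $\kappa_i$ or $k$.

If $\xi\ge1$, then (9) is trivial. Otherwise $k=\xi^2n/\Lambda$ lies in $[1,n]$, and (8) gives

$$\Psi_H^2/k\le\xi,\qquad\Psi_\rho^2/k\le\xi^{2/3},\qquad\Psi_\kappa^2/k\le\xi^{1/2}.\tag{17}$$

In particular $\Psi_\kappa\le\sqrt k\le k$, so Lemma 6 applies. Using $\log(4\sqrt n)\le2\Lambda$, it gives

$$\mathbb E_u\hat L(w+u)\le\hat L(w)+8\xi,\qquad\mathcal K\le\frac{18k\Lambda+\log(1/\delta)}n.\tag{18}$$

Since $k\Lambda/n=\xi^2$, the first inequality in (3) proves (9).

For (10) we may assume $\zeta<1$. Then $k=\zeta n/\Lambda$ lies in $[1,n]$, and (17) and (18) hold with $\zeta$ in place of $\xi$. Now $k\Lambda/n=\zeta$, and the second inequality in (3) gives the coefficient $16+36=52$. ∎

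## Appendix D. Proof of Theorem 8

Following Feldman (2016), we attach independent random signs to the words of a code. The additional requirement here is that, for some codeword, the training loss must equal a prescribed smooth function on the whole neighborhood.

**Step 1: parameters.** Let $\xi_1=\min(1,\xi)$, so that $\xi_1\ge\sqrt{\Lambda/n}$. Let $k=\max(8,\lceil n\xi_1^2/\Lambda\rceil)$. Then

$$n\xi_1^2/\Lambda\le k\le8n\xi_1^2/\Lambda,\qquad k\le n.$$

Since $\psi_\kappa\ge1$ and $\Lambda\le n$, the fourth entry of (8) is at most the third. Hence

$$\xi_1\le(\psi^2\Lambda/n)^{d/(2d+2)}$$

for one of the pairs $(d,\psi)=(2,\psi_H),(3,\psi_\rho),(4,\psi_\kappa)$. Define $\theta>0$ by $k\theta^2=\xi_1^{2/d}/8$. Then $\theta\le1$ and $(k\theta)^2\le\xi_1^{2+2/d}n/\Lambda\le\psi^2$.

**Step 2: the local shape.** We construct $\gamma\ge1$ and a permutation-invariant function $f:[-\gamma,\gamma]^k\to[0,\frac12]$ with $f(0)=0$. The table uses the functions of Appendix B, with $\chi$ applied to each coordinate. Its last column lists the three sums for $x\mapsto f(x-\mathbf 1)$ at $w=\mathbf 1\in\mathbb R^k$, with $\kappa_i=\gamma$.

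| Case | $f(y)$ | $\gamma$ | $(\Psi_H,\Psi_\rho,\Psi_\kappa)$ |
|---|---|---|---|
| $d=2$, $\psi_H\le\psi_\kappa$ | $\frac12P_1(\chi(y))$, quadratic profile | $1/\theta$ | $(k\theta/2,\ 0,\ k\theta)$ |
| $d=2$, $\psi_H\le\psi_\rho$ | $\frac12P_1(\chi(y))$, cosine profile | $k$ | $(k\theta/2,\ k\theta,\ 1)$ |
| $d=3$ | $G(\theta y)$ | $k$ | $(0,\ k\theta,\ 1)$ |
| $d=4$ | $\frac12P_2(\chi(y))$, quadratic profile | $1/\theta$ | $(0,\ 0,\ k\theta)$ |

In each case the three sums are at most $\psi_H,\psi_\rho,\psi_\kappa$, respectively.

Suppose more than $k/2$ coordinates of $y$ equal $-1$. We claim that $f(y)$ is at least an absolute constant times $(k\theta^2)^{d/2}$. Recall that $k\theta^2\le1/8$.

- For $d=2$, we have $f(y)\ge\frac12(1-e^{-k\theta^2/10})$.
- For $d=3$, we have $\|\theta y\|^2\ge k\theta^2/2$, and $G$ increases with the norm.
- For $d=4$, set the other biases to zero by monotonicity, and apply (16).

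This proves the claim. Thus $f(y)\ge c_1\xi_1$ for all such $y$, with an absolute constant $c_1\in(0,\frac18]$.

Choose $\beta\in[c_1\xi_1/2,\,c_1\xi_1]$ such that $n(\frac12-\beta)$ is an integer. Since $\xi_1\ge n^{-1/2}$, this is possible when $n\ge n_0:=4/c_1^2$.

**Step 3: the code.** Let $q$ be the largest power of two that does not exceed $\sqrt m$. Then $q\ge n\ge k$. Also $mn\le4q^3\le q^4$, so $\Lambda\le4\log q$.

Identify $q^2$ of the coordinates with $\mathbb F_q^2$, and fix $k$ points of $\mathbb F_q$. Let $\mathcal C$ consist of the graphs, over these points, of the polynomials of degree less than $k/2$. It has at least $q^{k/2}$ members, each of size $k$. Two distinct members share fewer than $k/2$ elements.

For $S\in\mathcal C$, let $N_S$ be the neighborhood of $w=\mathbf 1_S$ with $\kappa_i=\gamma|w_i|$. Put $F(x)=f(x_S-\mathbf 1)$ for $x\in N_S$. If $x\in N_S\cap N_{S'}$ with $S\ne S'$, then $x$ is supported in $S\cap S'$. The vectors $x_S$ and $x_{S'}$ are then rearrangements of each other, so $F$ is well defined. More than $k/2$ of their entries vanish, so $F(x)\ge\beta$. A point with $F(x)<\beta$ therefore lies in exactly one $N_S$.

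**Step 4: the learning problem.** A sample is a family $z=(z_S)_{S\in\mathcal C}$ of independent uniform signs. Define

$$l(x,z)=\begin{cases}\frac12+\frac{z_S}2\big(1-F(x)/\beta\big)&\text{if }x\in N_S\text{ and }F(x)<\beta,\\[2pt]\frac12-\beta+F(x)&\text{if }x\in\bigcup_SN_S\text{ and }F(x)\ge\beta,\\[2pt]1&\text{otherwise.}\end{cases}$$

This loss lies in $[0,1]$, and $L(x)\ge\frac12$ for every $x\in\mathbb R^m$.

Suppose the sample mean of $z_S$ is exactly $-2\beta$. Then $\hat L=\frac12-\beta+F$ on all of $N_S$, so $w=\mathbf 1_S$ has the first property in the theorem. It also has the second, because $\hat L(w)=\frac12-\beta$, while $L\ge\frac12$ everywhere and $\beta\ge c_1\xi_1/2$.

It remains to show that such an $S$ exists. By the standard lower bound on a binomial coefficient, a given $S$ has this sample mean with probability at least

$$\frac{e^{-n\,\mathrm{kl}(1/2-\beta\|1/2)}}{n+1}\ge\frac{e^{-4n\beta^2}}{n+1}\ge\frac{q^{-k/4}}{n+1}.$$

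The last step uses $4n\beta^2\le n\xi_1^2/16\le k\Lambda/16\le\frac k4\log q$. These events are independent across $S$, and their probabilities sum to at least $q^{k/4}/(n+1)\ge n^2/(n+1)\ge7$. At least one occurs with probability at least $1-e^{-7}>0.99$. ∎
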